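# Overlap-Free Placement of Bounded-Degree Netlists Among Fixed Nodes: A Threshold at Separator Exponent 1/2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a network have $N$ nodes, some of them fixed on a square grid, and let $G$ be the sub-network formed by the others. We consider placing the nodes of $G$ on *distinct* free grid sites so as to minimize the total semi-perimeter wirelength. Nets have unit weight, node degrees and net sizes are bounded, and no node is isolated. We give a polynomial-time algorithm that is within a *constant* factor of optimum when $G$ is a tree, whatever the number and positions of the fixed nodes. The same holds whenever every $t$-node part of $G$ has a balanced cut of $O(t^p)$ nets, for some $p<1/2$. For $1/2<p\le1$ the algorithm has ratio $O(N^\gamma\log N)$, where $\gamma=(2p-1)/(4p+2)$, and we prove that ratio $N^{\gamma-\varepsilon}$ is NP-hard. In particular, with no separator assumption the best possible exponent is $1/6$, unless P = NP.

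## 1. INTRODUCTION

Let $G$ be a sub-network that must be placed while the rest of a network stays fixed. Chatterjee, Wei, Mishchenko and Brayton [4] solve this problem in linear time when $G$ is a tree and nodes may overlap. A usable placement must also be *legal*: every node needs a site of its own. The nodes then compete for space, and the problem is NP-hard even for trees [2]. To our knowledge, all earlier approximation ratios for it grow polynomially with the number of fixed nodes [8], including for trees.

This paper determines the exponent of the best achievable ratio when

1. all nets have unit weight,
2. node degrees and net sizes are bounded, and
3. every node, fixed or movable, lies on a net.

The answer depends on the separator exponent $p$ of $G$, a worst-case form of the Rent exponent. Let $N$ be the total number of nodes and let $\gamma=(2p-1)/(4p+2)$.

| Separator exponent | Ratio achieved | NP-hard ratio |
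|---|---|---|
| $p<1/2$ (includes trees) | $O(1)$ | |
| $p=1/2$ | $O(\log^2N)$ | |
| $1/2<p<1$ | $O(N^\gamma\log N)$ | $N^{\gamma-\varepsilon}$ |
| $p=1$ (no restriction) | $O(N^{1/6}\log N)$ | $N^{1/6-\varepsilon}$ |

The fixed nodes may form arbitrary obstacles, and the grid may be completely full. The algorithm needs no spare sites.

Section 2 defines the problem and its relaxation, and Section 3 describes the algorithm. Earlier work is discussed in Section 4. Section 5 derives the upper bounds in the table, and Section 6 proves the lower bounds. The analysis of the algorithm is in the appendix.

## 2. THE FRACTIONAL PLACEMENT PROBLEM

### 2.1 The Problem

The *die* is the set of sites $\{0,\dots,m-1\}^2$, and $\|\cdot\|$ is the $\ell_1$ norm. Of the $N$ nodes, a set $V$ of $n$ nodes is movable. The others are fixed at distinct sites. The remaining sites form the set $S$ of *free* sites, and $|S|\ge n$.

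A net is a set of at least two nodes. A *legal placement* is an injection $x:V\to S$. Its cost is the sum of the semi-perimeters of the bounding boxes of the nets, and OPT is the least possible cost.

We fix constants $d$, $\alpha$ and a rational $p\in(0,1]$. Hidden constants may depend on them. **Throughout, each movable node lies on at most $d$ nets, and each net has at most $d$ movable nodes.** Two further properties will be named when they are used.

- The network is *$p$-separable* if every $U\subseteq V$ with $|U|\ge2$ splits into two parts of size at most $2|U|/3$ such that at most $\alpha|U|^p$ nets meet both parts.
- The network is *proper* if every node lies on a net that has at most $d$ nodes. Every net costs at least 1, so a proper network has $\mathrm{OPT}\ge N/d$.

We first replace nets by edges. In each net choose a hub, which is a fixed node if the net has one. Join the hub to every other movable node of the net. In the resulting multigraph, movable nodes have degree at most $d^2$. Write $\partial(U)$ for the number of edges with exactly one end in $U$, and $\mathrm{len}(x)$ for the total edge length.

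Let $K_0\le\mathrm{OPT}$ be the cost of the nets when their movable nodes are ignored. Then

$$\mathrm{cost}(x)\le K_0+\mathrm{len}(x),\qquad \mathrm{len}(x)\le d\cdot\mathrm{cost}(x).\tag{1}$$

A *fractional placement* gives each $v\in V$ a probability distribution $\mu_v$ on $S$, subject to

$$\sum_{v\in V}\mu_v(s)\le1\qquad(s\in S).\tag{2}$$

For a fixed node, $\mu_v$ is concentrated at its site. Let $X_v$ be a random site with distribution $\mu_v$. Each edge $uv$ is also given a joint distribution of $(X_u,X_v)$ with these marginals, and its length is $\delta_{uv}=\mathbb E\|X_u-X_v\|$.

Minimizing $\Lambda=\sum_{uv}\delta_{uv}$ is a linear program. We fix an optimum solution. By (1), $\Lambda\le d\cdot\mathrm{OPT}$.

### 2.2 The Clustering Algorithm

Let $h=\lfloor\log_2m\rfloor$. We group together nodes whose distributions have about the same center and the same spread.

**Lemma 1.** *In polynomial time, $V$ can be partitioned into clusters $K$, each with a level $j_K\in\{0,\dots,h\}$ and a site $z_K$, such that*

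1. *$\mathbb E\|X_v-z_K\|\le20\cdot2^{j_K}$ for all $v\in K$,*
2. *$|K|\le4^{j_K+7}$, and*
3. *$\sum_K2^{j_K}\partial(K)\le40\Lambda$.*

*Proof.* Put $c_v=\mathbb EX_v$ and $r_v=1+\mathbb E\|X_v-c_v\|$. For every edge $uv$, the triangle inequality gives

$$\|c_u-c_v\|\le\delta_{uv},\qquad|r_u-r_v|\le2\delta_{uv}.\tag{3}$$

Choose $\theta$ uniformly in $[0,1)$ and let $i_v=\lfloor\theta+\log_2r_v\rfloor$. Thus $2^{i_v-1}<r_v<2^{i_v+1}$. For each $i$, tile the plane by squares of side $2^i$ with a uniformly random shift. A cluster consists of the movable nodes with the same value $i_v=i$ whose centers $c_v$ lie in the same square.

Set $j_K=\min(i,h)$, and obtain $z_K$ by rounding down the center of one member. Since $r_v<2m$, we have $i\le j_K+2$. Hence

$$\mathbb E\|X_v-z_K\|\le(r_v-1)+2\cdot2^i+2\le5\cdot2^i\le20\cdot2^{j_K}.$$

By Markov's inequality, each $v\in K$ has at least half its mass within distance $40\cdot2^{j_K}$ of $z_K$. There are at most $81^2\cdot4^{j_K}$ such sites, so (2) gives the second statement.

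For the third, consider one edge $uv$. If $u$ is fixed, then $r_u=1\le\delta_{uv}$, and the edge contributes at most $2r_v\le6\delta_{uv}$.

Otherwise suppose $r_u\le r_v$. The edge contributes at most $4r_v$, and only if its ends are separated. If $r_v>2r_u$, then $r_v\le4\delta_{uv}$ by (3). If $r_v\le2r_u$, then

$$\Pr[i_u\ne i_v]\le\log_2(r_v/r_u)\le8\delta_{uv}/r_v.$$

Given $i_u=i_v=i$, the tiling separates the two centers with probability at most $\delta_{uv}/2^i\le2\delta_{uv}/r_v$. In every case the expected contribution is at most $40\delta_{uv}$.

Finally, $\theta$ has at most $n+1$ distinct outcomes. Given $\theta$, the shift for each $i$ has $O(n^2)$ distinct outcomes and affects only edges with $i_u=i_v=i$. So the best choice can be found by enumeration. $\square$

## 3. THE LEGAL PLACEMENT PROBLEM

A cluster may send a small fraction of its mass very far away. This is cheap in the fractional placement, where the whole cluster can make the trip with small probability. Cutting a small fragment off every cluster and sending it on the same trip can be much more expensive. The algorithm therefore pools these fractions and sends whole groups of nodes, choosing the groups with the fewest outside connections per node.

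### 3.1 Boxes and Bundles

For $0\le j\le h$, cut $\{0,\dots,m-1\}$ from the left into intervals of $2^j$ points, merging any remainder into the last interval. A *box* of level $j$ is a product of two such intervals. Each of its sides has at least $2^j$ and fewer than $2^{j+1}$ points. The boxes form a tree whose root is the die and whose leaves are the sites. A box has at most 9 children.

Two boxes of the same level are *neighbors* if, on each axis, their intervals are equal or consecutive. A box has at most 9 neighbors, including itself. The parents of neighbors are neighbors.

The *width* of an ordering of $U\subseteq V$ is the largest number of edges inside $U$ that cross one gap between consecutive positions.

**Lemma 2.** *In a $p$-separable network, every $U\subseteq V$ can be ordered in polynomial time with width at most $w(|U|)$. Here $w(t)=O(t^p\log2t)$ is a nondecreasing function with $w\ge d^2$.*

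*Proof.* Leighton and Rao [10] show the following. If a $t$-vertex graph has a cut of $c$ edges with both sides of size at most $2t/3$, then a cut of $O(c\log t)$ edges with both sides of size at most $3t/4$ can be found in polynomial time.

Apply this recursively, with $c\le d\alpha t^p$, and concatenate the orderings of the two sides. A gap is crossed only by edges from the cuts along one branch of the recursion. The bounds on these cuts decrease geometrically. $\square$

The algorithm takes as parameters partitions $P_0,\dots,P_h$ of $V$ and bounds $k_0\le\dots\le k_h\le\infty$, where each part of $P_j$ has at most $k_j$ nodes. Let $F_j$ be the set of edges joining different parts of $P_j$, and put

$$\Phi=\sum_j2^j|F_j|,\qquad w_j=w\big(\min(k_j,4^{j+7})\big).$$

The sequence $w_j$ is nondecreasing. The partitions matter only when $p>1/2$. For trees, one may take $P_j=\{V\}$ and $\Phi=0$ throughout.

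**Lemma 3.** *In polynomial time, the clusters can be divided into bundles $Q$, each inheriting a level $j_Q$ and a site $z_Q$ from its cluster, such that*

$$\partial(Q)\le4w_{j_Q},\qquad\sum_Q2^{j_Q}\partial(Q)=O(\Lambda+\Phi).$$

*Proof.* Intersect each cluster of level $j$ with the parts of $P_j$. Over the resulting pieces $U$, the sum of $2^j\partial(U)$ is at most $40\Lambda+2\Phi$.

Order each piece with width at most $w_j$. Scan it, closing a bundle as soon as the bundle's nodes have at least $w_j$ edges leaving $U$. Any remaining nodes form a last bundle.

A bundle has at most $w_j+d^2\le2w_j$ edges leaving $U$, and at most $2w_j$ edges to the rest of $U$. At most $\partial(U)/w_j$ gaps are used, and each is crossed by at most $w_j$ edges. So the bundles of $U$ satisfy $\sum\partial(Q)\le3\partial(U)$. $\square$

The *home* of $Q$ is the box of level $j_Q$ containing $z_Q$. The *density* of $Q$ is $\partial(Q)/|Q|$. Let $\mu_Q$ be the average of the distributions $\mu_v$, $v\in Q$.

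For a site $s$, let $\lambda_Q(s)$ be the least $j\ge j_Q$ such that $s$ and $z_Q$ lie in neighboring boxes of level $j$. Sites in non-neighboring boxes of level $j$ are more than $2^j$ apart. Hence $2^{\lambda_Q(s)}\le2^{j_Q}+2\|s-z_Q\|$, and Lemma 1 gives

$$\sum_s\mu_Q(s)\,2^{\lambda_Q(s)}\le41\cdot2^{j_Q}.\tag{4}$$

For a box $B$, let $\mathrm{cap}(B)=|S\cap B|$ and $\mathrm{occ}(B)=\sum_{v\in V}\mu_v(B)$. Let $\mathrm{pop}(B)$ be the total size of the bundles whose homes are contained in $B$. Call $B$ *roomy* if

$$\mathrm{occ}(B)+\mathrm{pop}(B)\le\mathrm{cap}(B),$$

and *crowded* otherwise.

Let $B$ be a crowded box of level $j$. Define $\mathcal L(B)$ to be the set of bundles whose home is contained in $B$ and for which all boxes from the home up to $B$, inclusive, are crowded. For each neighbor $B'$ of $B$, put

$$f(B,B')=\sum_{Q\in\mathcal L(B)}|Q|\;\mu_Q\{s\in B':\lambda_Q(s)=j\}.$$

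This is the space in $B'$ that the fractional placement reserves for these bundles at level $j$.

### 3.2 Legal Placement Algorithm

Procedure 1 makes two passes over the tree of boxes.

The upward pass assigns each bundle to a box. A crowded box holds *credits* for space in its neighbors and spends them on its densest bundles. Unassigned bundles and unspent credits both go up one level. No bundle is split in this pass.

After the upward pass, let $\mathrm{load}(B)$ be the total size of the bundles assigned to $B$ or to boxes inside $B$. Let $\mathrm{res}(B)=\mathrm{cap}(B)-\mathrm{load}(B)$. The downward pass distributes the nodes of each box over the residual space of its children.

**Procedure 1** PLACE

**Input:** The bundles, the values $f$, and the partitions $P_j$
**Output:** A legal placement

```
for each box B, children before parents, do
    A ← bundles with home B or forwarded by a child of B
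    if B is roomy then
        assign all of A to B
    else
        for each neighbor B' of B do
            credit(B,B') ← f(B,B') + the sum of spare(C,C') over
                crowded children C of B and neighbors C' of C
                whose parent is B'
        lay the bundles of A end to end on a line, densest first,
            giving Q length |Q|
        from the left, mark off a segment of length credit(B,B')
            for each neighbor B'; the rest of the line is the tail
        assign to B' each bundle lying wholly in the segment of B'
        spare(B,B') ← credit(B,B') − total size just assigned to B'
        forward all other bundles of A to the parent of B

for each box B, parents before children, do
    j ← level of B
    U(B) ← nodes assigned to B or received from its parent
    if j = 0 then
        place U(B) on the site B
    else if some child C has res(C) ≥ |U(B)| then
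        send all of U(B) to one such child
    else                                            (B "splits")
        list U(B) part by part according to P_j,
            ordering the nodes within each part by Lemma 2
        cut the list into consecutive runs, one for each child C,
            of length at most res(C), and send each run to its child
```

### 3.3 Cost and Run-time

**Theorem 1.** *Let the network be $p$-separable, and let $J=\min(h,\lfloor\log_4(4N)\rfloor)$. Procedure 1 returns a legal placement $x$ with*

$$\mathrm{len}(x)=O\Big(\Lambda+\Phi+N\sum_{j=0}^J\frac{w_j}{2^j}\Big).$$

The proof is in the appendix. The last term has a simple origin. At level $j$, only $O(N/4^j)$ boxes are short of space, and each of them stretches $O(w_j)$ extra edges by $O(2^j)$.

There are $O(m^2)$ boxes and at most $n$ bundles, and the linear program has $O(nm^4)$ variables. So the run-time is polynomial in the sizes of the die and the network.

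## 4. RELATED WORK

Fischer and Paterson [7] and Chatterjee et al. [4] place trees optimally when overlaps are allowed. The optimum of that problem can be far below the legal optimum. For example, let $n$ fixed nodes fill a solid square, and attach one movable node to each. With overlaps the cost is 0, while every legal placement costs $\Omega(n^{3/2})$.

Without fixed nodes, the role of the exponent $1/2$ is classical. Donath [6] showed by recursive quartering that the average wire length is bounded when the Rent exponent is below $1/2$. Our downward pass follows his argument. With fixed nodes, the optimum may be much larger than $N$ and depends on how the nodes share the available space. The relaxation and the upward pass deal with this. For general graphs without fixed nodes, Rotter and Vygen [11] give ratio $O(\log n)$, and we use their ordering when $p>1/2$.

The closest work is by Gupta and Sidiropoulos [8], who address a question of Vygen on weighted graphs with $k$ fixed nodes. They obtain ratio $O(\sqrt k\log N)$ on the unbounded grid and $O(k\log^2N)$ on a full square die. They prove hardness of $k^{1/4-\varepsilon}$ and $k^{1/2-\varepsilon}$ respectively.

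Their setting allows weights, large degrees and isolated fixed nodes, and we do not improve their bounds in that generality. However, a tree with fixed inputs typically has $k=\Theta(N)$. On a full die, their guarantee is then weaker than the ratio $O(\sqrt N)$ of an arbitrary legal placement. The idea of proving hardness by encoding 3-Partition with fixed nodes is theirs. Section 6 combines it with gadgets that give the exact exponent for each $p$.

Several tools are borrowed. The relaxation is the metric labeling program of Chekuri et al. [5], with capacities added. Lemma 1 adapts the random partitions at a variable scale of Călinescu, Karloff and Rabani [3] and of Lee and Naor [9]. Rounding by laying sorted items on a line is in the spirit of Shmoys and Tardos [12]. Here no capacity may be exceeded, and the rounding errors of different levels must be kept from accumulating.

## 5. APPLICATIONS

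**Theorem 2.** *For a $p$-separable network satisfying the degree bounds of Section 2.1, a legal placement can be found in polynomial time whose cost is*

$$\begin{cases}O(\mathrm{OPT}+N)&\text{if }p<1/2,\\ O(\mathrm{OPT}+N\log^2N)&\text{if }p=1/2,\\ O(N^\gamma\log N)\cdot(\mathrm{OPT}+N)&\text{if }p>1/2,\end{cases}$$

*where $\gamma=(2p-1)/(4p+2)$. If the network is also proper, the approximation ratios are $O(1)$, $O(\log^2N)$ and $O(N^\gamma\log N)$.*

*Proof.* By (1), it suffices to bound the terms in Theorem 1.

For $p\le1/2$, take $P_j=\{V\}$ and $k_j=\infty$. Then $\Phi=0$ and $w_j/2^j=O\big((j+1)2^{(2p-1)j}\big)$. The sum over $j\le J$ is $O(1)$ if $p<1/2$, and $O(\log^2N)$ if $p=1/2$.

For $p>1/2$, we use the result of Rotter and Vygen [11] (see also [8, Lemma 3.1]). It numbers the vertices of an $n$-vertex graph, in polynomial time, by a bijection $\nu$ to $\{1,\dots,n\}$. The sum of $\sqrt{|\nu(u)-\nu(v)|}$ over the edges is at most $O(\log n)$ times the least total edge length of an injection into $\mathbb Z^2$. For the edges inside $V$, this sum is therefore $O(\log N)\cdot\mathrm{OPT}$.

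Let $\kappa=2/(2p+1)$, so that $1-\kappa=2\kappa p-1=2\gamma$. For $j>J$, take $P_j=\{V\}$ and $k_j=\infty$. For $j\le J$, take $k_j=\lceil4^{\kappa j}\rceil$ and form $P_j$ by cutting the numbering after every $k_j$ positions, using the best offset. Averaging over the offsets gives

$$|F_j|\le\sum_{uv\subseteq V}\min\big(1,\,|\nu(u)-\nu(v)|/k_j\big).$$

For every $a\ge1$, summing two geometric series gives

$$\sum_{j\le J}2^j\min(1,a4^{-\kappa j})\le2^{2\gamma J}\sum_{j\ge0}\min(2^{\kappa j},a2^{-\kappa j})=O(N^\gamma\sqrt a).$$

Hence $\Phi=O(N^\gamma\log N)\cdot\mathrm{OPT}$. Also $w_j/2^j=O\big((j+1)2^{2\gamma j}\big)$ for $j\le J$, and these terms sum to $O(N^\gamma\log N)$. $\square$

**Corollary 1.** *Proper networks satisfying the degree bounds admit ratio $O(N^{1/6}\log N)$. They admit a constant ratio if each net has at most two movable nodes and the nets with two movable nodes form a forest on $V$.*

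*Proof.* Every network is 1-separable with $\alpha=d$. In a forest on a set $U$, delete the at most $d$ edges at a centroid of the largest component. All components now have size at most $|U|/2$, so they can be grouped into two parts of size at most $2|U|/3$. Thus forests are $p$-separable for every $p>0$. $\square$

The trees of [4] have this forest structure. Their nodes may fan out to any number of fixed nodes. If their fan-in is bounded, the bound $O(\mathrm{OPT}+N)$ holds whether or not the network is proper.

## 6. HARDNESS RESULTS

**Theorem 3.** *Fix a rational $p\in(1/2,1]$ and $0<\varepsilon<\gamma$. It is NP-hard to approximate OPT within $N^{\gamma-\varepsilon}$ on proper $p$-separable networks with $d=4$ and $\alpha=7$. This holds even if every net has exactly two nodes, at least one of them movable.*

*Proof.* We reduce from 3-Partition, which is strongly NP-complete. We are given positive integers $a_i$ in unary, with sum $M=tb$. We must decide whether they can be divided into $t$ groups of sum $b$. We may assume that $M$ is large. Fix an integer $c>8/\varepsilon$ and set

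$$q=M^c,\quad\sigma=\lceil(Mq)^{(1-p)/p}\rceil,\quad\tau=q(2\sigma+1),\quad n_0=M\tau,\quad R=\lceil n_0^{(2p+1)/4}\rceil.$$

Then $Mq=\Theta(n_0^p)$, $n_0^{1-p}\le3\sigma$ and $R\ge\lceil\sqrt{n_0}\rceil$.

*Items.* For every sufficiently large number of vertices, one can construct in polynomial time a 4-regular graph in which each set $Y$ of at most half the vertices has $\Omega(|Y|)$ outgoing edges [1]. Take such a graph on $a_iq$ vertices, and subdivide each edge by $\sigma$ new nodes. The result is *item $i$*. It has $a_i\tau$ nodes, all movable, and its edges are nets.

Suppose that a set $X$ of at most half the nodes of an item has $k$ outgoing edges. We claim that

$$k=\Omega(|X|/\sigma).\tag{5}$$

Of $X$ and its complement in the item, let $X'$ be one that contains at most half of the original vertices. Call these vertices $Y$. Every subdivided edge with exactly one end in $Y$ contains one of the $k$ edges, so $|Y|=O(k)$. Every other node of $X'$ lies on a subdivided edge that has an end in $Y$ or contains one of the $k$ edges. So $|X|\le|X'|\le|Y|+(4|Y|+k)\sigma$, which proves (5).

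*The die.* Let $m=2tR$. For $0\le g<t$, take the square of side $\lceil\sqrt{n_0}\rceil$ with lower left corner $(2gR,0)$. Traverse it by a path that snakes row by row from the bottom. The first $b\tau$ sites of this path form a *hole*. Different holes are at distance at least $R$. Every non-hole site is adjacent to another non-hole site.

Choose a maximal set of pairwise non-adjacent non-hole sites, and call them *seats*. Put a fixed node on every remaining non-hole site. For each seat create a movable *filler*, joined by two-node nets to the fixed nodes adjacent to the seat. Now $N=m^2$, and every node lies on between one and four nets.

*Separability.* A set $U\subseteq V$ contains at most $\min(|U|,n_0)/\sigma\le3|U|^p$ complete subdivided edges. Deleting one edge from each leaves a forest of degree at most 4 on $U$. Four more deletions give a balanced split, as in Corollary 1. So the network is $p$-separable with $\alpha=7$.

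*If the partition exists,* put each filler on its seat and each group of items in its own hole. Place the $\sigma$ inner nodes of each subdivided edge consecutively along the snake. All but at most $4Mq$ nets have length 1, and the others have length $O(\sqrt{n_0})$. Hence

$$\mathrm{OPT}=O(m^2+n_0^{p+1/2})=O(M^2R^2).$$

*If the partition does not exist,* let $x$ be any legal placement. We first move the item nodes into the holes. While an item node is on a seat, move it to the site that the seat's filler occupies in $x$. The map from seats to filler sites is injective, and its image avoids the starting sites of the item nodes. So these walks are disjoint, never repeat a site, and end at distinct hole sites.

The distance of a filler from its seat is at most one plus the length of any of its nets. The walks therefore have total length at most twice the cost of the filler nets. Item nodes have degree at most 4, so after the moves the item edges have total length at most $8\,\mathrm{cost}(x)$.

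Let each item choose a hole containing the largest number of its nodes. Since no partition exists, some hole is chosen by items with $\sum a_i\ge b+1$. So at least $\tau$ nodes lie outside the hole chosen by their item. An item has at most half its nodes in any hole that it did not choose. By (5), $\Omega(\tau/\sigma)=\Omega(q)$ edges join different holes. Hence $\mathrm{OPT}=\Omega(qR)$.

*The gap.* The ratio between the two cases is

$$\Omega\Big(\frac{q}{M^2R}\Big)=\Omega\Big(\frac{n_0^{(2p-1)/4}}{M^3}\Big)=\Omega\Big(\frac{N^\gamma}{M^4}\Big),$$

because $N=O(M^2n_0^{(2p+1)/2})$. Since $N\ge M^c$, the ratio exceeds $N^{\gamma-\varepsilon}$ for large $M$. The construction has size polynomial in $M$. $\square$

**Remark.** For forests, neither bounded degree nor properness can simply be dropped from Corollary 1. To see this, omit the fillers and put fixed nodes on all non-hole sites.

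- Take $p=1$, make item $i$ a star on $a_i\tau$ nodes, and join adjacent fixed nodes by nets. If each item chooses the hole of its center, the same two estimates follow. So ratio $N^{1/6-\varepsilon}$ is NP-hard for forests of unbounded degree.
- Make the items paths, and leave the fixed nodes isolated. The optimum is less than $n_0$ if the partition exists, and at least $R$ otherwise. Here $R$ may be any large power of $n_0$, so every constant ratio is NP-hard.

## 7. CONCLUSIONS

For proper, unit-weight networks of bounded degree, a tree can be placed legally among arbitrary fixed nodes within a constant factor of optimum. The same is true for every separator exponent below $1/2$. Above $1/2$, the best polynomial-time ratio has exponent exactly $(2p-1)/(4p+2)$, unless P = NP.

We do not know whether a constant ratio is possible at $p=1/2$. Our constants have not been optimized, and the linear program makes the algorithm much slower than the point placement algorithm of [4]. The rounding uses only the feasibility and the cost of the fractional placement, so any faster constant-factor method for that step could be substituted.

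## Appendix: Proof of Theorem 1

We use the following notation, where $j\ge j_Q$ in the first line and $B$ is a crowded box of level $j$ in the second:

$$\begin{aligned}y_j(Q)&=|Q|\;\mu_Q\{s:\lambda_Q(s)>j\},\\ \mathrm{out}(B)&=\sum_{Q\in\mathcal L(B)}y_j(Q),\\ \Psi&=N\sum_{j=0}^Jw_j/2^j.\end{aligned}$$

The first three lemmas concern the upward pass.

**Lemma 4.** *At every crowded box $B$, the segments fit on the line and the tail has length $\mathrm{out}(B)$. Every bundle is eventually assigned.*

*Proof.* Let $B$ have level $j$, and let $C$ range over its crowded children. The set $\mathcal L(B)$ is the disjoint union of the sets $\mathcal L(C)$ and the set of bundles with home $B$. For $Q\in\mathcal L(B)$, a site with $\lambda_Q(s)=j$ lies in a neighbor of $B$. Counting the mass with $\lambda_Q\ge j$ in two ways gives

$$\sum_{\mathrm{home}(Q)=B}|Q|+\sum_C\mathrm{out}(C)=\mathrm{out}(B)+\sum_{B'}f(B,B').\tag{6}$$

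By induction, $C$ forwards bundles of total size $\mathrm{out}(C)+\sum_{C'}\mathrm{spare}(C,C')$. Roomy children forward nothing. Each $\mathrm{spare}(C,C')$ is nonnegative and enters exactly one credit of $B$. So by (6), the line at $B$ has length $\mathrm{out}(B)+\sum_{B'}\mathrm{credit}(B,B')$, as required.

A crowded root has a single segment and $\mathrm{out}=0$. Thus the root forwards nothing, whether it is roomy or crowded. $\square$

**Lemma 5.** *Every box $D$ has $\mathrm{load}(D)\le\mathrm{cap}(D)$.*

*Proof.* Credit for space in $B'$ is either spent on $B'$ or turned into credit for the parent of $B'$. So the credit spent on boxes contained in $D$ is at most

$$\sum_{B'\subseteq D}\sum_Bf(B,B')\le\sum_Q|Q|\,\mu_Q(D)=\mathrm{occ}(D).$$

The inequality holds because a pair $(Q,s)$ contributes to at most one value $f(B,B')$, and then $s\in B'$.

The rest of the load was assigned by roomy boxes contained in $D$. Let $B_1,\dots,B_k$ be the maximal such boxes. They are disjoint and contain the homes of all the bundles concerned. So this part of the load is at most

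$$\sum_i\mathrm{pop}(B_i)\le\sum_i\big(\mathrm{cap}(B_i)-\mathrm{occ}(B_i)\big)\le\mathrm{cap}(D)-\mathrm{occ}(D).$$

The last step uses that $\mathrm{cap}-\mathrm{occ}$ is additive and, by (2), nonnegative. $\square$

Let $\ell_Q\ge j_Q$ be the level of the box to which $Q$ is assigned.

**Lemma 6.** $\sum_Q2^{\ell_Q}\partial(Q)=O(\Lambda+\Phi+\Psi)$.

*Proof.* Let $B$ be a crowded box of level $j$, and let $\beta\ge0$. Call a bundle *light* if its density is at most $\beta$. Let $T_B(\beta)$ be the length of the part of the tail covered by light bundles. Let $Y_B(\beta)$ be the sum of $y_j(Q)$ over the light bundles in $\mathcal L(B)$. We prove by induction that

$$T_B(\beta)\ge Y_B(\beta).\tag{7}$$

A crowded child $C$ forwards every bundle that covers a positive length of its tail. So the light bundles on the line at $B$ have total size at least

$$\sum_{\substack{\mathrm{home}(Q)=B\\Q\text{ light}}}|Q|+\sum_CY_C(\beta)\ \ge\ Y_B(\beta).$$

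Here we used that $y_j(Q)$ is at most $|Q|$ and is nonincreasing in $j$. The light bundles occupy the right end of the line, and the tail has length $\mathrm{out}(B)\ge Y_B(\beta)$. This proves (7).

By (7), the integral of the density over the tail is

$$\int_0^\infty\big(\mathrm{out}(B)-T_B(\beta)\big)\,d\beta\le\int_0^\infty\big(\mathrm{out}(B)-Y_B(\beta)\big)\,d\beta=\sum_{Q\in\mathcal L(B)}\partial(Q)\,\mu_Q\{\lambda_Q>j\}.$$

A forwarded bundle either lies wholly in the tail or has the right end of a segment in its interior. At most 9 bundles are of the second kind, and each has $\partial(Q)\le4w_{j_Q}\le4w_j$. Therefore

$$\sum_{Q\text{ forwarded by }B}\partial(Q)\le36w_j+\sum_{Q\in\mathcal L(B)}\partial(Q)\,\mu_Q\{\lambda_Q>j\}.\tag{8}$$

Next we count the crowded boxes. In a crowded box of level $j$, the number of fixed nodes plus $\mathrm{occ}(B)+\mathrm{pop}(B)$ exceeds $|B|\ge4^j$. Over all boxes of the level, these three quantities sum to at most $(N-n)+n+n\le2N$. So there are at most $2N/4^j$ crowded boxes of level $j$, and none if $j>J$.

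A bundle $Q$ is forwarded once at each level $j$ with $j_Q\le j<\ell_Q$. For every $\ell\ge j_Q$ we have $2^\ell=2^{j_Q}+\sum_{j_Q\le j<\ell}2^j$. Multiply (8) by $2^j$, sum over the crowded boxes, and apply this identity to both $\ell_Q$ and $\lambda_Q(s)$. The result is

$$\sum_Q2^{\ell_Q}\partial(Q)\le72\Psi+\sum_Q\partial(Q)\sum_s\mu_Q(s)\,2^{\lambda_Q(s)}.$$

Now apply (4) and Lemma 3. $\square$

**Lemma 7.** *The downward pass produces a legal placement. The edges with both ends in the same bundle have total length $O(\Phi+\Psi)$.*

*Proof.* By Lemma 5, every $\mathrm{res}(B)$ is a nonnegative integer. The root receives no nodes. If a box $B$ of positive level receives at most $\mathrm{res}(B)$ nodes, then, summing over all its children,

$$|U(B)|\le\mathrm{res}(B)+\mathrm{load}(B)-\sum_C\mathrm{load}(C)=\sum_C\mathrm{res}(C).$$

So the runs can be chosen as required, and each child $C$ receives at most $\mathrm{res}(C)$ nodes. At level 0 we get $|U(B)|\le\mathrm{cap}(B)$, which is 1 for a free site and 0 otherwise. The placement is therefore legal.

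Suppose that a box $B$ of level $j$ splits, and let $C$ be any child. Then $|U(B)|+\mathrm{load}(C)>\mathrm{cap}(C)$. Counting the fixed nodes of $C$ as well, the final placement has more than $|C|\ge4^{j-1}$ nodes in $B$. So at most $4N/4^j$ boxes of level $j$ split, and none if $j>J$.

The two ends of an edge inside a bundle travel together until some splitting box $B$ separates them. If $B$ has level $j$, the final length of the edge is less than $2^{j+2}$.

Either this edge belongs to $F_j$, or it lies within one part of $P_j$ and crosses one of the at most 8 gaps between runs. Since $|U(B)|\le4^{j+1}$, the nodes of each part are listed with width at most $w_j$. So at most $8w_j$ edges at $B$ are of the second kind. The total length is at most

$$\sum_{j\le J}2^{j+2}\Big(|F_j|+8w_j\cdot\frac{4N}{4^j}\Big)=O(\Phi+\Psi).\qquad\square$$

*Proof of Theorem 1.* By Lemma 7, it remains to bound the edges that do not lie inside a bundle.

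A node $v\in Q$ is placed in a neighbor of the box of level $\ell_Q$ containing $z_Q$. Hence $\|x_v-z_Q\|\le8\cdot2^{\ell_Q}$. Its center $c_v=\mathbb EX_v$ satisfies $\|c_v-z_Q\|\le20\cdot2^{j_Q}$ by Lemma 1. So $\|x_v-c_v\|\le28\cdot2^{\ell_Q}$, while every fixed node lies at its own center.

By (3) and Lemma 6, the remaining edges have total length at most

$$\Lambda+28\sum_Q2^{\ell_Q}\partial(Q)=O(\Lambda+\Phi+\Psi).\qquad\square$$
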